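# On the Minimal Order of the Exact Linearization of Discrete-Time Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-flat discrete-time systems can be linearized by prolongations, and backward-flat systems by prelongations. We ask how many are needed when the flat output may be chosen freely, and whether it pays to mix the two kinds. Consider a forward-flat system with $n$ states and $m$ independent inputs, around an equilibrium at which the forward-flatness test has constant ranks. We show that the minimal number of prolongations is a sum of codimensions occurring in this test. The minimal extension is unique up to static transformations and has order at most $(m-1)(n-m)$. Some systems need this order with every regular dynamic feedback. The corresponding statements for prelongations follow by time reversal. Mixing the two kinds can reduce the order from $(m-1)(n-m)$ to two. However, if the number of inputs is not fixed, the least order is NP-hard to approximate within a factor $n^{1-\epsilon}$, for every $\epsilon>0$. This holds even for quadratic systems that are both forward- and backward-flat.

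## I. Introduction

The trajectories of a flat system, in the sense of Fliess, Lévine, Martin and Rouchon [1], are freely parameterized by a flat output. Every flat output gives rise to a linearizing dynamic feedback. The order of this feedback depends on the output, so finding an output of least order is a basic design problem. In continuous time, systems of small order have been characterized for certain classes [2], [3], and minimal prolongations of a given set of inputs are studied in [4].

In discrete time, a flat output may involve both future and past values [5]. For the subclass of forward-flat systems, Kolar, Schöberl and Diwold proved a decomposition theorem [6], which led to a geometric test [7]. Backward-flatness can be tested by time reversal [8] or directly [9]. In [9], the length of the test is also shown to bound the shifts needed by the constructed output. Linearization by delays attached to the given inputs is treated in [10].

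Schrotshamer, Kolar and Schöberl showed that forward-flat systems can be linearized by prolongations and backward-flat systems by prelongations, first for two inputs [11] and then in general [12]. In [12] the prolongations are applied after a generalized input transformation, which involves future inputs. These constructions start from a given flat output, as does the minimality result of [13]. The same system may, however, have many flat outputs of both kinds, as well as outputs of neither kind.

In this paper we minimize over the flat output. Under a constant rank assumption, the problem for one kind of extension has a closed-form solution. A single output minimizes all shift orders at once, and its extension is unique and needs only static input transformations (Theorem 1). We then determine the worst-case order in this class, with a lower bound that covers all regular dynamic feedbacks (Theorem 2). When both kinds are allowed, the order can be much smaller, but for a variable number of inputs it is NP-hard even to approximate (Theorem 3). To our knowledge, these results are new.

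Section II defines the orders to be minimized. Section III contains the three theorems. Section IV gives an example of the gain from mixing and revisits the quadrotor of [12].

*Notation.* We write $h_{[k]}=\delta^k h$ for shifts and $h^+=h_{[1]}$. For a multi-index $R=(r_1,\dots,r_m)$, put $\#R=\sum_j r_j$. The symbol $y_{[a,R-b]}$ collects all $y^j_{[i]}$ with $a\le i\le r_j-b$. Functions are called independent if their differentials are linearly independent at the equilibrium.

## II. Flatness of discrete-time systems

We consider smooth systems
$$x^+=f(x,u),\qquad \dim x=n,\quad \dim u=m, \tag{1}$$
with $\operatorname{rank}\partial_{(x,u)}f=n$ and $\operatorname{rank}\partial_uf=m$. All statements are local around an equilibrium. Choose $m$ functions $\zeta$ of $(x,u)$ such that $(x^+,\zeta)$ are coordinates, and write $x=\psi(x^+,\zeta)$. Then
$$\dots,\zeta_{[-2]},\zeta_{[-1]},x,u,u_{[1]},\dots \tag{2}$$
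are coordinates on the space of trajectories.

**Definition 1.** An $m$-tuple $y$ of functions of finitely many variables (2) is a *flat output* with shift orders $R$ if
$$x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]}). \tag{3}$$
Its *order* is $\#R-n$. It is *forward-flat* if $y$ depends only on $x,u,u_{[1]},\dots$. It is *backward-flat* if $y_{[R]}$ depends only on $\dots,\zeta_{[-1]},x,u$.

This is the definition used in [12], with the components shifted so that (3) contains no backward-shifts. The shifts of a flat output are independent, and $F=(F_x,F_u)$ is a submersion [5]. If the order is zero, then $F$ is a diffeomorphism and the system is static feedback linearizable.

We denote the least order of a forward-flat, a backward-flat and an arbitrary flat output by $d_+$, $d_-$ and $d_0$, respectively.

A *prolongation* turns an input component into a state and takes its forward-shift as the new input. A *prelongation* adds a component of $\zeta_{[-1]}$, for some choice of $\zeta$, to the state. If $d$ prolongations of transformed inputs make (1) static feedback linearizable, then the linearizing output is a forward-flat output of order $d$. Hence at least $d_+$ prolongations are needed. Likewise, at least $d_-$ prelongations are needed.

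Some of our lower bounds apply to more general feedbacks.

**Definition 2.** A dynamic feedback $\eta^+=\Lambda(x,\eta,\bar v)$, $u=\Theta(x,\eta,\bar v)$ with $\dim\bar v=m$ is *regular* if $x,u,u_{[1]},\dots$ remain independent in the closed loop. It is *linearizing* if the closed loop is static feedback linearizable. Its order is $\dim\eta$.

In Brunovsky coordinates, a regular linearizing feedback of order $d$ gives a map (3) with the following properties: $\#R=n+d$, $\delta F_x=f\circ F$, and the variables (2) are independent as functions of the shifts of $y$. We call any such map a *parameterization of order $d$*. Every flat output of order $d$ also gives one.

Finally, consider the *associated system* $\hat x^+=\psi(\hat x,\hat u)$ of [8]. The time reversal $\hat x(k)=x(1-k)$, $\hat u(k)=\zeta(-k)$ identifies its trajectories with those of (1). It exchanges forward- and backward-flat outputs and preserves their shift orders. It also exchanges prolongations and prelongations.

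## III. Exact linearization of minimal order

### A. Linearization by Prolongations or Prelongations Alone

Let $\pi(x,u)=x$ and $V=\ker f_*$. A vector field on the $(x,u)$-space is *projectable* if its pushforward under $f$ depends only on $x^+$. Starting from $\Delta_0=0$, the test of [7] computes
$$E_k=\pi_*^{-1}\Delta_k,\qquad D_k\subset E_k,\qquad \Delta_{k+1}=f_*D_k .$$
Here $D_k$ is spanned by all locally defined projectable vector fields in $E_k$.

We say that (1) has *constant rank* if all $D_k$, $\Delta_k$ and $E_k\cap V$ have constant dimension near the equilibrium. Then the $\Delta_k$ form an increasing sequence of involutive distributions. By [7], the system is forward-flat if and only if $\dim\Delta_k=n$ for some $k$.

Assume that this is the case, and let $N$ be the least such $k$. Let $\xi_k(x)$ consist of $n_k=n-\dim\Delta_k$ independent first integrals of $\Delta_k$. Thus $\xi_0=x$, the tuple $\xi_N$ is empty, and $\xi_{k+1}$ is a function of $\xi_k$. Moreover,
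$$E_k^\perp=\operatorname{span}\{\mathrm d\xi_k\},\qquad (D_k+V)^\perp=\operatorname{span}\{\mathrm d\xi_{k+1}^+\}. \tag{4}$$
Define
$$e_k=\dim E_k-\dim D_k,\qquad \nu_k=m-\dim(E_k\cap V)=\operatorname{rank}(\mathrm d\xi_k|_V).$$
Then $m=\nu_0\ge\nu_1\ge\dots\ge\nu_N=0$. Vector fields in $V$ are projectable, so $E_k\cap V=D_k\cap V$. Counting dimensions in (4) gives
$$\dim(E_k+V)^\perp=n_k-\nu_k,\qquad n_{k+1}=n_k-\nu_k+e_k. \tag{5}$$
Let $r_j^*$ be the number of indices $k$ with $\nu_k\ge j$, and put $R^*=(r_1^*,\dots,r_m^*)$. By (5),
$$\#R^*=\sum_{k<N}\nu_k=n+\sum_{k<N}e_k. \tag{6}$$

The next proposition compares the test with an arbitrary forward-flat output. Its proof iterates the idea of freezing future values from [6, Theorem 6].

**Proposition 1.** *Let (1) have constant rank, and let $\tilde y$ be a forward-flat output with shift orders $R$ and parameterization $F$. Then the vectors $\partial_{\tilde y^j}F$ form a basis of $V$, and $\xi_k$ is a function of $\tilde y_{[0,R-1-k]}$ for every $k$.*

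*Proof.* Put $y'=\tilde y_{[1,R]}$. Then $f\circ F=G(y')$, where $G=\delta F_x$ is a submersion. In particular, $\partial_{\tilde y^j}F\in V$. The functions $u_{[1]},u_{[2]},\dots$ do not depend on the unshifted variables $\tilde y$. Differentiating $\tilde y=\varphi(x,u,u_{[1]},\dots)$ therefore gives $I=\partial_{(x,u)}\varphi\,\partial_{\tilde y}F$. This proves the first claim.

The second claim holds for $k=0$. Assume it for $k$, and let $t=\tilde y^j_{[i]}$ with $\max(r_j-k,1)\le i\le r_j$. Then $\xi_k$ does not depend on $t$, so $\partial_tF\in E_k$.

Fix any point near the equilibrium, and choose a local section $\chi$ of $G$ through its $y'$-component. By the first claim,
$$\Phi(\tilde y,x^+)=F(\tilde y,\chi(x^+))$$
is a local diffeomorphism onto the $(x,u)$-space, with $f\circ\Phi=x^+$. In these coordinates, $(\partial_tF)(\tilde y,\chi(x^+))$ is a vector field in $E_k$. Its pushforward $(\partial_tG)(\chi(x^+))$ depends only on $x^+$, so the field is projectable. Hence $\partial_tG\in\Delta_{k+1}$ at the chosen point.

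The point was arbitrary, so $\xi_{k+1}^+$ does not depend on $t$. A backward-shift gives the claim for $k+1$. ∎

**Theorem 1.** *Let (1) be forward-flat and of constant rank.*

*(i) There is a forward-flat output $y=\varphi(x)$ with shift orders $R^*$. Every forward-flat output, sorted so that $r_1\ge\dots\ge r_m$, satisfies $R\ge R^*$ componentwise. In particular,*
$$d_+=\sum_{k<N}\big(\dim E_k-\dim D_k\big). \tag{7}$$

*(ii) For every forward-flat output $\tilde y$ with shift orders $R$, the extended state $y_{[0,R^*-1]}$ is a function of $\tilde y_{[0,R-1]}$. If $\tilde y$ has order $d_+$, this function is a diffeomorphism. Thus the minimal extension is unique up to static state and input transformations.*

*(iii) The minimal extension is obtained in rounds $k=0,\dots,N-1$. Round $k$ consists of a static input transformation and one prolongation of each of $e_k$ inputs.*

*Proof.* (i) We choose functions $y^1,\dots,y^m$ of $x$ such that, for each $k$, the tuple $y^{(k)}=(y^1,\dots,y^{\nu_k})$ is a function of $\xi_k$ and has linearly independent differentials on $V$. This is possible by downward induction on $k$: the tuple $y^{(k+1)}$ is a function of $\xi_k$, and $\mathrm d\xi_k|_V$ has rank $\nu_k$. By (4),
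$$\operatorname{span}\{\mathrm d\xi_k\}=\operatorname{span}\{\mathrm dy^{(k)}\}\oplus(E_k+V)^\perp\subset\operatorname{span}\{\mathrm dy^{(k)},\mathrm d\xi_{k+1}^+\}.$$
The differentials on the right are linearly independent, since the $\mathrm d\xi_{k+1}^+$ vanish on $V$. Hence $\xi_k$ is a function of $(y^{(k)},\xi_{k+1}^+)$. Define
$$\bar x_k=\big(y^{(0)},\,y^{(1)}_{[1]},\,\dots,\,y^{(k-1)}_{[k-1]},\,\xi_{k,[k]}\big).$$
Then $\bar x_k$ is a function of $\bar x_{k+1}$, with $\bar x_0=x$ and $\bar x_N=y_{[0,R^*-1]}$. Also, $u$ is a function of $(x,x^+)$. Therefore $y$ is a forward-flat output with shift orders $R^*$.

Now let $\tilde y$ be any forward-flat output. By Proposition 1, $\mathrm d\xi_k$ annihilates the basis vector $\partial_{\tilde y^j}F$ of $V$ whenever $r_j\le k$. So at least $\nu_k$ of the $r_j$ exceed $k$. This holds for every $k$, which gives $R\ge R^*$. Formula (7) follows from (6).

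(ii) The tuple $y^{(k)}_{[k]}$ is a function of $\xi_{k,[k]}$. By Proposition 1, it is therefore a function of $\tilde y_{[k,R-1]}$. If $\#R=\#R^*$, independence of the shifts of $y$ makes both $\tilde y_{[0,R-1]}\mapsto y_{[0,R^*-1]}$ and $\tilde y_{[0,R]}\mapsto y_{[0,R^*]}$ diffeomorphisms.

(iii) The components of $\xi_{k,[k]}$ are independent functions of $y_{[k]},y_{[k+1]},\dots$. Hence the components of $\bar x_k$ are independent. By (5), $\dim\bar x_{k+1}=\dim\bar x_k+e_k$.

Suppose that the first $k$ rounds have produced a system with state $\bar x_k$ and input $\bar u_k$. Since $y^{(k)}$ and $\xi_{k+1}$ are functions of $\xi_k$, the tuple $\bar x_{k+1}$ is a function of $(\bar x_k,\bar x_k^+)$, and thus of $(\bar x_k,\bar u_k)$. Choose $e_k$ of its components that complete $\bar x_k$ to a system of coordinates equivalent to $\bar x_{k+1}$. By independence, their Jacobian with respect to $\bar u_k$ has rank $e_k$. A static input transformation therefore makes them input components. Prolonging each of them once gives the state $\bar x_{k+1}$, up to a state transformation.

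After the last round the state is $y_{[0,R^*-1]}$. The input $y_{[R^*]}$ then gives the Brunovsky form. ∎

**Remark 1.** Formula (7) can be evaluated without integrating any distribution. The choice of $y$ follows the idea of the construction in [7], where the $\nu_k$ occur as ranks of subsystems. Part (iii) shows that generalized input transformations can be replaced by static ones, interleaved with the prolongations, at no cost in order.

**Remark 2.** Suppose that (1) is backward-flat and its associated system has constant rank. Applying Theorem 1 to the associated system gives $d_-$ and the unique minimal extension by prelongations.

### B. The Worst-Case Order

Fix any parameterization of order $d$, and let
$$S=\operatorname{span}\{\mathrm dy_{[0,R-1]}\}$$
at the equilibrium. This space has dimension $n+d$ and contains $\mathrm dx$. Since the variables (2) are independent, we obtain the following counting principle.

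> **(C)** If $S$ contains $k$ linearly independent combinations of $\dots,\mathrm d\zeta_{[-1]},\mathrm du,\mathrm du_{[1]},\dots$, then $d\ge k$.

Our extremal systems have the following form. Let $m\ge2$, $s=n-m\ge1$ and $v,u_1\in\mathbb R^{m-1}$, and consider
$$v^+=u_1,\qquad z_i^+=z_{i+1}+\Gamma_i(v,u_1)\quad(i=1,\dots,s),\qquad z_{s+1}^+=u_2, \tag{8}$$
with $\Gamma_i(0,0)=0$. We work around the origin, with $\zeta=(v,z_1)$.

**Proposition 2.** *Suppose that $\Gamma_1=\gamma(v)^\top u_1$, where no nontrivial linear combination of the components of $\gamma$ is constant on an open set. Then (8) is forward-flat and of constant rank, and $d_+=(m-1)(n-m)$. If also $\Gamma_{s+1-i}(v,u_1)=\Gamma_i(u_1,v)$ for all $i$, then (8) is backward-flat and $d_-=d_+$.*

*Proof.* We show by induction that $\xi_k=(v,z_1,\dots,z_{s+1-k})$ for $k\le s$. Let $k<s$. Then $E_k$ is spanned by the $\partial_u$ and by the $\partial_{z_i}$ with $i>s+1-k$. The fields $\partial_{u_2}$ and these $\partial_{z_i}$ are projectable.

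Consider a field in $E_k$ whose $\partial_{u_1}$-coefficients form the vector $c$. Its pushforward has $v^+$-component $c$ and $z_1^+$-component $\gamma(v)^\top c$. If the field is projectable, neither depends on $v$ in the coordinates $(x^+,v,z_1)$. This forces $c=0$. Hence $e_k=m-1$, and $\xi_{k+1}$ is as claimed.

For $k\le s$, the tuple $\xi_k$ contains $\zeta$, so $E_k\cap V=0$. For $k=s$, the sum $E_s\oplus V$ is the whole tangent bundle. Thus $e_s=0$ and $N=s+1$, and (7) gives $d_+$.

Under the symmetry condition, the substitution $z_i\mapsto-z_{s+2-i}$ turns the associated system into (8). ∎

**Theorem 2.** *Every forward-flat system (1) of constant rank satisfies*
$$r_j^*\le n-m+1,\qquad d_+\le(m-1)(n-m).$$
*For all $n>m\ge2$, there is a quadratic system of constant rank, both forward- and backward-flat, for which every flat output and every regular linearizing feedback around the origin has order at least $(m-1)(n-m)$.*

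*Proof.* Let $c_k=\dim(E_k+V)^\perp$. This sequence is nonincreasing, and $c_0=n-m$. A projectable field in $E_k+V$ differs from a projectable field in $E_k$ by a field in $V$. Hence $\Delta_{k+1}$ is determined by $E_k+V$.

If $c_{k+1}=c_k$, it follows that $\Delta_{k+2}=\Delta_{k+1}$. The test is then stationary, so $k+1\ge N$. Therefore $c_0>c_1>\dots>c_{N-1}\ge0$, which gives $r_j^*\le N\le n-m+1$. Consequently,
$$d_+\le m(n-m+1)-n=(m-1)(n-m).$$

For the second statement, take (8) with $\Gamma_i=v^\top u_1$ for all $i$. Proposition 2 applies. The system equations imply
$$z_{1,[s]}-z_{s+1}=\sum_{i=0}^{s-1}v_{[i]}^\top v_{[i+1]}. \tag{9}$$
Fix any parameterization. Let $t$ range over the variables $y^j_{[i]}$ with $i\ge r_j$, and $t'$ over those with $i<s$. Then $x$ does not depend on $t$, and $x_{[s]}$ does not depend on $t'$.

At the equilibrium, put $a_i=\partial_tv_{[i]}$ and $b_i=\partial_{t'}v_{[i]}$, so that $a_0=b_s=0$. Applying $\partial_t\partial_{t'}$ to (9) and evaluating at $v=0$ gives
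$$\sum_{i=1}^{s}a_i^\top b_{i-1}+\sum_{i=1}^{s-2}a_i^\top b_{i+1}=0 .$$
The left side is a bilinear form in $(a_1,\dots,a_s)$ and $(b_0,\dots,b_{s-1})$. Its matrix is block triangular with identity blocks on the diagonal, so it is nondegenerate.

Let $U$ and $U'$ be the spans of these two vectors as $t$ and $t'$ vary. Then $\dim U+\dim U'\le(m-1)s$. Their annihilators therefore have total dimension at least $(m-1)s$.

An element of the annihilator of $U$ gives a combination of $\mathrm dv_{[1,s]}=\mathrm du_{1,[0,s-1]}$ that lies in $S$. An element of the annihilator of $U'$, shifted back $s$ times, gives a combination of $\mathrm dv_{[-s,-1]}$ that lies in $S$. Since $v$ is part of $\zeta$, principle (C) yields $d\ge(m-1)s$. ∎

### C. Combining Prolongations and Prelongations

We now construct systems in which the choice between the two kinds of extension encodes a satisfiability problem.

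A *network* is a finite set of nodes $w$ with integer levels $\ell_w\ge0$. Each node carries two signals $g_w$ and $h_w$. For one distinguished node $0$ they are equal and take values in $\mathbb R^L$. All other signals are scalar.

Each node $w\ne0$ has two successors $p=p(w)$ and $q=q(w)$, whose levels are at least $2\ell_w+1$. Either both successors are $0$ or neither is. The signals satisfy
$$g_w=h_w+P_w^\top Q_w,\qquad P_w=g_{p,[\ell_w-\ell_p]},\qquad Q_w=h_{q,[\ell_q-\ell_w]}. \tag{10}$$

A *marking* assigns bits $A_w,B_w\in\{0,1\}$ to each node such that $a_w=\ell_w+A_w$ and $b_w=\ell_w+B_w$ are positive. It defines a system $\Sigma(A,B)$ with
$$\text{states } g_{w,[-a_w,-1]},\ h_{w,[0,b_w-1]},\qquad\text{inputs } u_w=h_{w,[b_w]}.$$
Its equations are shift chains, except that $g_{w,[-1]}^+=g_w$ is given by (10) for $w\neq 0$ and equals $h_0$ for $w=0$.

Each $P_w$ is a state, and each $Q_w$ is a state or an input. Thus $\Sigma(A,B)$ is a quadratic system with coefficients $0$ and $1$. It satisfies the rank conditions of Section II, with $\zeta_w=g_{w,[-a_w]}$. Raising $B_w$ prolongs $u_w$, and raising $A_w$ prelongs $\zeta_w$.

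Fix a marking $(A^0,B^0)$ with $A^0_0=B^0_0=0$, and let $\Sigma=\Sigma(A^0,B^0)$. We call a marking $(A,B)\ge(A^0,B^0)$ *admissible* if
$$A_wB_w\le A_{p(w)}+B_{q(w)}\qquad\text{for all }w\ne0. \tag{11}$$
Its *cost* is the number of added states. A raised bit costs $L$ at node $0$ and one at any other node.

**Proposition 3.** *Around every equilibrium of $\Sigma$, the following holds.*

*(i) If $(A,B)$ is admissible, then $\Sigma(A,B)$ is static feedback linearizable. Its linearizing output is a flat output of $\Sigma$ whose order is the cost. This output is forward-flat if $A=A^0$ and backward-flat if $B=B^0$.*

*(ii) Every parameterization of $\Sigma$ of order $d$ yields an admissible marking of cost at most $d$. One can take $A=A^0$ for a forward-flat output and $B=B^0$ for a backward-flat output.*

*Proof.* Let $\phi$ be a function of the shifts of $y$. Write $\alpha(\phi)\ge a$ if its Taylor series at the equilibrium contains only variables $y^j_{[i]}$ with $i\ge a$. Write $\beta(\phi)\ge b$ if it contains only variables with $i\le r_j-b$. A forward-shift raises $\alpha$ by one and lowers $\beta$ by one.

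All states of $\Sigma(A,B)$ satisfy $\alpha\ge0$ and $\beta\ge1$ exactly when, for all $w$,
$$\alpha(g_w)\ge a_w,\quad \beta(g_w)\ge0,\quad \alpha(h_w)\ge0,\quad \beta(h_w)\ge b_w. \tag{12}$$
If (12) holds for the successors of $w$, the condition on their levels gives
$$\alpha(P_w)\ge\ell_w+A_p,\quad \beta(P_w)\ge\ell_w+1,\quad \alpha(Q_w)\ge\ell_w+1,\quad \beta(Q_w)\ge\ell_w+B_q. \tag{13}$$

(i) Put $y_w=h_{w,[-a_w]}$ if $w=0$ or $A_w\le A_p$, and $y_w=g_{w,[-a_w]}$ otherwise. In the second case, (11) gives $B_w\le B_q$. Let $r_w=a_w+b_w$.

We show, by induction over decreasing levels, that $g_w$ and $h_w$ are polynomials in the shifts of $y$ which satisfy (12). The selected signal is $y_{w,[a_w]}$, so it has $\alpha=a_w$ and $\beta=b_w$. This settles node $0$. For $w\ne0$, (13) gives
$$\alpha(P_w^\top Q_w)\ge\ell_w+A_p,\qquad \beta(P_w^\top Q_w)\ge\ell_w+B_q .$$
In the first case, $g_w=h_w+P_w^\top Q_w$ has $\alpha\ge a_w$ and $\beta\ge0$. In the second case, $h_w=g_w-P_w^\top Q_w$ has $\alpha\ge0$ and $\beta\ge b_w$. This completes the induction.

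Hence $y$ is a flat output of $\Sigma(A,B)$, and $\#R$ equals the state dimension. So this system is static feedback linearizable. If $A=A^0$, it arises from $\Sigma$ by prolongations alone, and if $B=B^0$, by prelongations alone. The remaining claims follow.

(ii) The given parameterization satisfies (12) and (13) for the marking $(A^0,B^0)$. For $w\ne0$, define
$$A_w=1\iff\alpha(g_w)\ge\ell_w+1,\qquad B_w=1\iff\beta(h_w)\ge\ell_w+1 .$$
These bits dominate $A^0_w$ and $B^0_w$. If $A_w>A_w^0$, then $\mathrm d\zeta_{w,[-1]}\in S$. If $B_w>B^0_w$, then $\mathrm du_w\in S$.

Suppose that $A_w=B_w=1$. Let $t'$ range over the variables $y^j_{[i]}$ with $i\le\ell_w$, and $t$ over those with $i\ge r_j-\ell_w$. Then $\partial_{t'}g_w=\partial_th_w=0$ as Taylor series. By (13), also $\partial_{t'}Q_w=\partial_tP_w=0$. Applying $\partial_t\partial_{t'}$ to (10) therefore gives
$$(\partial_{t'}P_w)^\top\,\partial_tQ_w=0\qquad\text{for all }t,t'. \tag{14}$$

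*Scalar successors.* Formal power series have no zero divisors. So either all $\partial_{t'}P_w$ vanish or all $\partial_tQ_w$ vanish. The first alternative means $A_p=1$ and the second means $B_q=1$. Thus (11) holds at $w$.

*Successors equal to $0$.* Evaluate (14) at the equilibrium. The vectors $\partial_{t'}P_w$ and $\partial_tQ_w$ span orthogonal subspaces of $\mathbb R^L$. The annihilators of these subspaces have total dimension at least $L$. Here
$$P_w=\delta^{\ell_w+1}\zeta_{0,[-1]},\qquad Q_w=\delta^{-\ell_w}u_0 .$$
Hence the annihilators give combinations of $\mathrm d\zeta_{0,[-1]}$ and of $\mathrm du_0$, respectively, that lie in $S$.

If this last case occurs for some $w$, set one of $A_0,B_0$ to one and the other to zero. Either choice satisfies (11). If it does not occur, set both to zero. By (C), the resulting admissible marking has cost at most $d$.

For a forward-flat output, $S\subset\operatorname{span}\{\mathrm dx,\mathrm du,\mathrm du_{[1]},\dots\}$. So no bit $A_w$ with $w\ne0$ is raised, and we choose $B_0$ if a bit at node $0$ is needed. For a backward-flat output, $S\subset\operatorname{span}\{\dots,\mathrm d\zeta_{[-1]},\mathrm dx\}$, and the argument is symmetric. ∎

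**Theorem 3.** *Let $0<\epsilon<1$. Consider quadratic systems (1) with coefficients in $\{0,1\}$ and any number of inputs, which are both forward- and backward-flat around the origin. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes for every such system a number between $d_0$ and $n^{1-\epsilon}d_0$. The same holds for the least order of a regular linearizing feedback.*

*Both statements remain true on a subclass for which $d_+$ and $d_-$ are computable in polynomial time.*

*Proof.* The subclass consists of the network systems $\Sigma$ constructed below. The markings $(A^0,\mathbf 1)$ and $(\mathbf 1,B^0)$ are admissible, so $\Sigma$ is forward- and backward-flat. By Proposition 3, both $d_0$ and the least feedback order equal the least cost of an admissible marking.

For $A=A^0$, each condition (11) is either void or an implication $B_w\Rightarrow B_{q(w)}$. Following these implications from $B^0$ gives the least admissible $B$, and hence $d_+$, in polynomial time. The same applies to $d_-$.

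We reduce from 3-SAT, which is NP-complete [14]. Using a new variable $Y$, replace each clause $X_1\vee X_2\vee X_3$ by $(X_1\vee X_2\vee\neg Y)\wedge(X_3\vee Y)$. Treat clauses with three negative literals analogously. After padding with the constants $\mathrm T$ and $\mathrm F$, every clause has the form
$$X_1\vee X_2\vee\neg X_3\vee\neg X_4, \tag{15}$$
where each $X_i$ is a variable or a constant. Build the following network.

| Node | Level | Successors $(p,q)$ |
|---|---|---|
| $0$ | 7 | none |
| each variable $X$, and $\mathrm T$, $\mathrm F$ | 3 | $(0,0)$ |
| $c$, for each clause (15) | 1 | $(X_3,X_1)$ |
| $c'$, for each clause | 0 | $(c,X_2)$ |
| $c''$, for each clause | 0 | $(X_4,c)$ |

In the initial marking, both bits of all nodes of level zero are one, and $B^0_{\mathrm T}=A^0_{\mathrm F}=1$. All other bits are zero. For $A_0=B_0=0$, the conditions (11) read
$$A_XB_X=0,\qquad A_c+B_{X_2}\ge1,\qquad A_{X_4}+B_c\ge1,\qquad A_cB_c\le A_{X_3}+B_{X_1}. \tag{16}$$
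Let $K$ be the number of variables plus twice the number of clauses.

Suppose that the formula has a satisfying assignment. Put $B_X=X$, $A_X=1-X$, $A_c=1-X_2$ and $B_c=X_4$. Then (16) holds, so $d_0\le K$.

Conversely, suppose that an admissible marking has $A_0=B_0=0$. Assign to each $X$ the value $B_X$. By the first condition in (16), this is also correct for the constants. If a clause (15) were false, then $B_{X_1}=B_{X_2}=0$ and $A_{X_3}=A_{X_4}=0$. The second and third conditions would give $A_c=B_c=1$, contradicting the fourth. So the formula is satisfiable.

Hence, for an unsatisfiable formula, every admissible marking raises a bit at node $0$, and $d_0\ge L$.

Finally, choose an integer $L\ge(20K)^{1/\epsilon}$ of size polynomial in $K$. Counting states gives $n\le14L+6K+14\le20L$. Therefore
$$n^{1-\epsilon}K<20K\,L^{1-\epsilon}\le L .$$
An algorithm as in the statement would thus decide satisfiability. ∎

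**Remark 3.** Proposition 3 needs no constant rank assumption and holds at every equilibrium, so the hardness does not come from a special choice of point. The reduction uses a growing number of inputs. We make no complexity claim for fixed $m$.

## IV. Examples

**Example 1.** Let $m\ge2$ and $s=n-m\ge2$. In (8), take
$$\gamma(v)=\big(v^1,(v^1)^2,\dots,(v^1)^{m-1}\big)^\top,\qquad \Gamma_1=\gamma(v)^\top u_1,\qquad \Gamma_s=\gamma(u_1)^\top v,$$
and $\Gamma_i=0$ otherwise. By Proposition 2,
$$d_+=d_-=(m-1)(n-m),$$
the largest value allowed by Theorem 2. On the other hand, $z_i=z_{2,[i-2]}$ for $2\le i\le s$, and
$$z_1=z_{2,[-1]}+\gamma(v_{[-1]})^\top v,\qquad z_{s+1}=z_{2,[s-1]}-\gamma(v_{[1]})^\top v .$$
Since $\gamma$ depends only on $v^1$, the tuple
$$y=\big(v^1_{[-1]},v^2,\dots,v^{m-1},z_{2,[-1]}\big)$$
is a flat output with $R=(3,1,\dots,1,s+1)$. Thus $\#R=n+2$. One prelongation of $v^1$ and one prolongation of $u_1^1$ linearize the system, for all such $n$ and $m$.

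**Example 2.** Consider the quadrotor of [12] near hovering, with $n=12$ and $m=4$. Group its states into position $q$, velocity $v$, angles $\theta$ and angular rates $\omega$, each in $\mathbb R^3$. The associated system is
$$
\begin{aligned}
q^+&=q-T_sv, & v^{i,+}&=v^i-(T_sg+v^3-\hat u^1)\,\rho_i(\theta),\quad i=1,2,\\
\theta^+&=\theta-T_s\omega, & v^{3,+}&=\hat u^1,\qquad \omega^+=(\hat u^2,\hat u^3,\hat u^4).
\end{aligned}
$$
Here $\rho_1,\rho_2$ are the trigonometric functions called $\alpha_1,\alpha_2$ in [12], and $\operatorname{rank}\partial_\theta\rho=2$.

The pushforward of $\partial_{\hat u^1}$ is $\rho_1\partial_{v^{1,+}}+\rho_2\partial_{v^{2,+}}+\partial_{v^{3,+}}$, which varies along the fibres of the system map. This direction is therefore lost in $D_0$ and $D_1$. From $k=2$ on, $E_k$ contains $\partial_\theta$ and is projectable. The test has constant rank and gives
$$\xi_1=(q,v,\theta),\qquad \xi_2=(q,v),\qquad \xi_3=q,\qquad N=4,$$
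with $(e_0,\dots,e_3)=(1,1,0,0)$ and $(\nu_0,\dots,\nu_3)=(4,4,3,3)$. Hence $R^*=(4,4,4,2)$ and $d_-=2$.

The two-fold prelongation found in [12] is therefore minimal among all backward-flat outputs. Every backward-flat output of order two leads to the same extended system, up to static transformations.
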